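# THE OPTIMAL EVALUATION COMPLEXITY OF SMOOTH NONCONVEX MULTISTAGE STOCHASTIC PROGRAMS ON SCENARIO TREES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine how often the deterministic equivalent of a nonconvex $T$-stage stochastic program must be evaluated to find an approximate KKT point. We assume nonnegative costs, bounded derivatives of orders $1,\dots,p+1$, a known recourse rule of bounded cost, and a uniform constraint qualification at each node. The horizon is fixed, the dimension is unrestricted, and computation between evaluations is not counted. For $p=2$, at most $N$ equally likely scenarios and a root-mean-square residual $\epsilon$, the optimal worst-case number of evaluations is
$$\Theta\big(\min\{N^{1/4}\epsilon^{-3/2},\ \epsilon^{-(2-2^{-T})}\}\big).$$
If the residual must be at most $\epsilon$ at every node, the optimal number over all trees is $\Theta(\epsilon^{-(T+1/p)})$. Both are cases of one formula, valid for every $p\ge1$ and every $L^r$ norm with $r\ge1+1/p$. The upper bound is attained by a primal-dual regularization method that restarts selected subtrees. The lower bound holds for all randomized methods, already without constraints.

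AMS Mathematics Subject Classification: 90C15, 90C26, 90C30, 90C60.

Key words and phrases: multistage stochastic programming, nonconvex optimization, evaluation complexity, primal-dual method, lower bound.

## 1. Introduction

Asset liability management leads to multistage stochastic programs with very many scenarios. Features such as skewness in the objective make these programs nonconvex; see Gondzio and Grothey [7]. For convex programs there is a substantial complexity theory, including the interior point analysis of Zhao [19] and the work surveyed by Lan and Shapiro [10].

Less is known without convexity. Gu and Zhao [9] proposed a primal-dual nonmonotone trust region method for the deterministic equivalent, with the aim of lowering the cost on large instances. They studied convergence of the inner iterations, but gave no iteration bound. Li and Cui [11] and Lou et al. [12] developed convergent decomposition methods for two stages. Zhang and Sun [18] obtained bounds for global solution, which are exponential in the state dimension. A basic question behind [9] remains: how many iterations does the best local method need, and how does this number depend on the scenarios and the stages?

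Consider a finite scenario tree whose leaves all lie in stage $T$. Node $v$ has stage $t(v)$, probability $\pi_v>0$ and a decision vector $x_v$. We write $w\succeq v$ if $w$ is $v$ or a descendant of $v$, and then put $\pi_{w|v}=\pi_w/\pi_v$. The vector $x_{[v]}$ collects the decisions from the root to $v$. The problem is to choose a policy $x=(x_v)$ for
$$\begin{aligned}\min_x\quad&F(x)=\sum_v\pi_vf_v(x_{[v]})\\ \text{s.t.}\quad&c_{v,i}(x_{[v]})=0\ \ (i\in\mathcal E_v),\qquad c_{v,i}(x_{[v]})\ge0\ \ (i\in\mathcal I_v).\end{aligned}\tag{1}$$
We abbreviate the constraints as $c_v\in\mathcal K_v$. A *sweep* is one evaluation of all $f_v$, $c_v$ and their derivatives at one policy.

For multipliers with $\lambda_{v,i}\ge0$, $i\in\mathcal I_v$, the conditional gradient and the KKT residual at $v$ are
$$G_v=\sum_{w\succeq v}\pi_{w|v}\nabla_{x_v}(f_w-\lambda_w^\top c_w),\qquad R_v=\|G_v\|+\min_{z\in\mathcal K_v,\ \lambda_v^\top z=0}\|c_v-z\|.\tag{2}$$
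We measure the residual by
$$\|R\|_r=\Big(\sum_v\pi_vR_v^r\Big)^{1/r},\qquad\|R\|_\infty=\max_vR_v.$$
The case $r=2$ is the usual norm on policies [16]. The case $r=\infty$ expresses time consistency: whichever node is reached, the remaining plan is an approximate KKT point of the remaining problem. The unweighted Euclidean norm of $\nabla F$ is unsuitable on large trees. With $N$ equally likely scenarios and bounded gradients, the last stage contributes $O(N^{-1/2})$ to it for every policy.

Put $s=(p+1)/p$. For one stage without constraints, methods of order $p$ need $O(\epsilon^{-s})$ evaluations [2, 15], and Carmon et al. [3] proved this optimal. Wu et al. [17] recently gave matching bounds for finite sums, whose terms share one variable. These results do not settle (1), even without constraints. In the $L^2$ norm, the Lipschitz constant of the $p$th derivative of $F$ can grow like $N^{(p-1)/2}$. Thus [2] gives $O(N^{(p-1)/(2p)}\epsilon^{-s})$ sweeps, while gradient descent gives $O(\epsilon^{-2})$. The Banach space method of Gratton, Jerad and Toint [8], applied in $L^{p+1}$, gives $O(\epsilon^{-s})$ independently of $N$, but for the weaker norm $r=s$.

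We find the exact order for every $r\in[s,\infty]$. Define
$$\beta=1-\frac1r,\qquad\gamma_t=\sum_{j=0}^{t-2}\beta^j,\qquad\theta_t=s+\Big(1-\frac sr\Big)\gamma_t,$$
with $\gamma_1=0$. Suppose that every scenario has probability at least $1/N$. Under Assumptions A–C of Section 3 (smooth data, complete recourse at bounded cost, and a uniform constraint qualification), for fixed $T$ and unrestricted dimension, the optimal worst-case number of sweeps to reach $\|R\|_r\le\epsilon$ has the order
$$\mathcal B(\epsilon,N)=\epsilon^{-s}\min\{N,\epsilon^{-\gamma_T}\}^{1-s/r}.\tag{3}$$
The count therefore stops growing once $N$ reaches $\epsilon^{-\gamma_T}$. Over all trees the exponent of $1/\epsilon$ is $\theta_T$. For $p=2$ it takes the following values.

| Criterion | $T=1$ | $T=2$ | $T=3$ | general $T$ |
|---|---|---|---|---|
| $r=2$ | $3/2$ | $7/4$ | $15/8$ | $2-2^{-T}$ |
| $r=\infty$ | $3/2$ | $5/2$ | $7/2$ | $T+1/2$ |

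In mean square, each additional stage halves the advantage in the exponent that second-order methods have over gradient descent. To our knowledge, neither the upper nor the lower bound with exponent $\theta_T$ was known for $T\ge2$ and $r>s$.

Our inner iteration uses standard regularized Taylor models [2, 4], with one regularizer per term as in Chen, Toint and Wang [5]. The new algorithmic step is the selection and restart of subtrees. The lower bound borrows the chain principle of [3] and smooth progress indicators in the spirit of Arjevani et al. [1]. Its new feature is a nested construction in which each move at one stage requires a fresh computation at the next.

Section 2 describes the algorithm. Section 3 proves the upper bound and second-order guarantees. Section 4 proves the lower bound, and Section 5 discusses the scope of the results.

## 2. Primal-dual algorithm with subtree restarts

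The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced norm of a multilinear map. We often use
$$\sum_{w\succeq v}\pi_{w|v}\le T,\qquad\sum_w\pi_w\|h_{[w]}\|^{p+1}\le T^{(p+1)/2}\sum_v\pi_v\|h_v\|^{p+1}.\tag{4}$$
The second inequality follows from the first and Hölder's inequality.

The *subproblem at $v$* is obtained by fixing the decisions before $v$ and keeping the nodes $w\succeq v$, with probabilities $\pi_{w|v}$. It again has the form (1), and its residuals (2) are those of the full problem at the same nodes. Subproblems on disjoint subtrees can share their sweeps.

The algorithm uses parameters $\rho_1\ge\dots\ge\rho_T>0$, $\Lambda$ and $C_0$, and a rule that supplies a feasible *default decision* at each node. These are specified in Section 3. Node $w$ keeps the penalty parameter $\rho_w=\rho_{t(w)}$ in every subproblem. The merit function is
$$P(x)=\sum_w\pi_wP_w(x_{[w]}),\qquad P_w=f_w+\rho_w\operatorname{dist}(c_w,\mathcal K_w).$$
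Let $\hat f_w$ and $\hat c_w$ be the Taylor polynomials of degree $p$ at the current policy. Our model of $P(x+d)$ is
$$m(d)=\sum_w\pi_w\Big[\hat f_w(d_{[w]})+\rho_w\operatorname{dist}(\hat c_w(d_{[w]}),\mathcal K_w)+\Lambda\|d_{[w]}\|^{p+1}\Big].$$
It is coercive, so it has a global minimizer $d$. Put $z_w=\hat c_w(d_{[w]})$. The chain rule gives multipliers $\lambda_w\in-\rho_w\,\partial\operatorname{dist}(\cdot,\mathcal K_w)(z_w)$ such that
$$\sum_{w\succeq v}\pi_{w|v}\nabla_{d_v}\Big[\hat f_w-\lambda_w^\top\hat c_w+\Lambda\|d_{[w]}\|^{p+1}\Big]=0\quad\text{for all }v.\tag{5}$$
They satisfy $\|\lambda_w\|\le\rho_w$. For $i\in\mathcal I_w$ we have $\lambda_{w,i}\ge0$, and $\lambda_{w,i}=0$ if $z_{w,i}>0$. Moreover,
$$\|\lambda_w\|<\rho_w\quad\Longrightarrow\quad z_w\in\mathcal K_w,\quad\lambda_w^\top z_w=0.\tag{6}$$

The inner iteration produces an error estimate $e_v$ at every node.

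**Algorithm 1** (tolerance $\delta\in(0,1]$)

Step 1: Construct $x$ by taking default decisions from the root downwards.

Step 2: Perform a sweep at $x$. Compute a global minimizer $d$ of $m$ and the multipliers in (5).

Step 3: Set $x:=x+d$ and
$$M_v=\sum_{w\succeq v}\pi_{w|v}\|d_{[w]}\|^{p+1},\qquad e_v=C_0M_v^{1/s}.$$

Step 4: If $\sum_v\pi_ve_v^s\le\delta$, return $(x,\lambda,e)$. Otherwise go to Step 2.

This test allows large errors at unlikely nodes. Solving again at those nodes changes the residuals of their ancestors. The outer iteration therefore also restarts each ancestor whose residual could change too much. In its description, stages are counted from the root of the problem at hand.

**Algorithm 2** (a problem with $k\le T$ stages, tolerance $\epsilon\in(0,1]$)

Step 1: Run Algorithm 1 with $\delta=\epsilon^{\theta_k}/2$. Put $\epsilon_t=\epsilon^{\beta^{t-1}}$.

Step 2: For $t=k,\dots,1$ and each node $v$ of stage $t$, let $\varphi_v$ be the conditional probability, given $v$, of meeting a marked node after $v$. Mark $v$ if $e_v\ge\epsilon_t$ or $\varphi_v\ge\epsilon_t$.

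Step 3: Let $\mathcal D$ be the set of marked nodes with no marked proper ancestor. Simultaneously for all $v\in\mathcal D$, apply Algorithm 2 to the subproblem at $v$ with tolerance $\epsilon_{t(v)}$. Overwrite $(x,\lambda,e)$ on these subtrees. Call their nodes *restarted* and all other nodes *kept*.

Step 4: At each kept node set $e_v:=e_v+2T\Lambda\varphi_v$. Return $(x,\lambda,e)$.

The method is nonmonotone, since a restart may increase $P$.

## 3. Global complexity

Let $L\ge1$, $\Delta\ge1$ and $\kappa\in(0,1]$ be known constants.

**Assumption A.** The functions $f_v$ and $c_v$ are $p+1$ times continuously differentiable on the whole space. Their derivatives of orders $1,\dots,p+1$ have norm at most $L$, and $f_v\ge0$.

**Assumption B.** For every node $v$ and all earlier decisions, a known rule gives a default decision $x_v$ with $c_v\in\mathcal K_v$ and $f_v\le\Delta$.

**Assumption C.** At every point, $\|\nabla_{x_v}(\lambda^\top c_v)\|\ge\kappa\|\lambda\|$ for each vector $\lambda$ whose components $i\in\mathcal I_v$ are nonnegative and vanish when $c_{v,i}>\kappa$.

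**Remark 3.1.** Assumption C is a uniform Mangasarian–Fromovitz condition in the node's own variables, required also at infeasible points. It holds with $\kappa=1$ if each constraint has a state or shortfall variable in $x_v$ that enters it with coefficient one and enters no other constraint of that node. It is vacuous without constraints.

We choose, recursively for $t=T,\dots,1$,
$$\rho_t=\frac1\kappa\Big(1+LT+L\sum_{\tau>t}\rho_\tau\Big),\qquad\text{and then}\qquad\Lambda=L(1+\rho_1),\quad C_0=\frac{2^{p+1}T\Lambda}{\kappa}.$$
In this section $C$ denotes constants that depend only on $T,p,L,\Delta,\kappa$.

Besides the KKT residual, the estimates $e_v$ will control local optimality through
$$P(x+h)\ge P(x)-\sum_{v:\,h_v\ne0}\pi_v\big(e_v^s+C\|h_v\|^{p+1}\big)\quad\text{for all }h.\tag{7}$$
If $x$ is feasible, $e=0$ and $p\ge2$, this says that $x$ minimizes $F$ over the feasible set up to a term of order $\|h\|^{p+1}$. It then implies the second-order necessary conditions.

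**Lemma 1.** *Under Assumptions A–C, Algorithm 1 stops within $C/\delta$ sweeps. Its output satisfies (7), and $R_v\le e_v$ at every node with $e_v<1$.*

*Proof.* Consider one iteration from $x$ with step $d$. By Taylor's theorem, for every $y$,
$$P(x+y)=m(y)-\sum_w\pi_w\omega_w(y_{[w]}),\qquad\tfrac12\Lambda\|y_{[w]}\|^{p+1}\le\omega_w(y_{[w]})\le\tfrac32\Lambda\|y_{[w]}\|^{p+1}.\tag{8}$$
Since $m(d)\le m(0)=P(x)$,
$$P(x)-P(x+d)\ge\frac\Lambda2\sum_w\pi_w\|d_{[w]}\|^{p+1}\ge\frac{\Lambda}{2TC_0^s}\sum_v\pi_ve_v^s.$$
Initially $P\le T\Delta$, and always $P\ge0$. This proves the bound on the sweeps.

Next, $m(d+h)\ge m(d)$, and the terms $\omega_w$ with $h_{[w]}=0$ do not change. Thus (8) gives
$$P(x+d+h)-P(x+d)\ge-2^{p+1}\Lambda\sum_{w:\,h_{[w]}\ne0}\pi_w\big(\|d_{[w]}\|^{p+1}+\|h_{[w]}\|^{p+1}\big).$$
Every $w$ in this sum satisfies $w\succeq v$ for some $v$ with $h_v\ne0$. The terms $\pi_w\|d_{[w]}\|^{p+1}$ therefore sum to at most $\sum_{v:h_v\ne0}\pi_vM_v$. Together with (4) and $C_0^s\ge2^{p+1}\Lambda$, this proves (7) at $x+d$.

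Finally, put $b_v=\sum_{w\succeq v}\pi_{w|v}\|d_{[w]}\|^p$. Hölder's inequality and $p+3\le2^{p+1}$ give
$$b_v\le TM_v^{1/s}\le\frac{\kappa e_v}{(p+3)\Lambda}.$$
Suppose $e_v<1$, so that $\|d_{[v]}\|<1$. By (5) and Taylor's theorem, at $x+d$ we have
$$\|G_v\|\le(p+2)\Lambda b_v<1,\qquad\|c_v-z_v\|\le Lb_v\le\kappa.$$
If $i\in\mathcal I_v$ and $c_{v,i}>\kappa$, then $z_{v,i}>0$ and $\lambda_{v,i}=0$. Hence Assumption C applies. With $t$ the stage of $v$ in the full tree,
$$\kappa\|\lambda_v\|\le\|G_v\|+L+\sum_{\tau>t}L(1+\rho_\tau)<\kappa\rho_t.$$
By (6), $z_v$ is admissible in (2). Therefore $R_v\le(p+3)\Lambda b_v\le e_v$. □

We now show that the marked nodes have small probability. Put $q_t=\epsilon^{\gamma_t}$. The identity $\gamma_t/r=1-\beta^{t-1}$ gives, for $t\le k$,
$$q_{t+1}=q_t\epsilon_t,\qquad q_t^{1/r}\epsilon_t=\epsilon,\qquad q_t\epsilon_t^s=\epsilon^{\theta_t}\ge\epsilon^{\theta_k}.\tag{9}$$

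**Lemma 2.** *After Step 2 of Algorithm 2, let $S_t$ be the probability of meeting a marked node at stage $t$ or later. Then $S_t\le q_t/2$. In particular, the root is not marked.*

*Proof.* Given a node $v$ of stage $t$, the conditional probability of this event is $1$ if $v$ is marked and $\varphi_v$ otherwise. In both cases it is at most $(e_v/\epsilon_t)^s+\varphi_v/\epsilon_t$. Also, $\sum_{t(v)=t}\pi_v\varphi_v=S_{t+1}$. By (9),
$$\frac{S_t}{q_t}\le\epsilon^{-\theta_k}\sum_{t(v)=t}\pi_ve_v^s+\frac{S_{t+1}}{q_{t+1}}.$$
Sum these inequalities, using $S_{k+1}=0$ and the stopping test of Algorithm 1. This gives $S_t\le q_t/2$. A marked root would give $S_1=1=q_1$. □

Every recursive call therefore has fewer stages, and Algorithm 2 is well defined.

**Lemma 3.** *Under Assumptions A–C, Algorithm 2 uses at most $C\epsilon^{-\theta_k}$ sweeps. Its output satisfies (7), $R_v\le e_v$ for all $v$, and $\|e\|_r\le C\epsilon$.*

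*Proof.* We use induction on $k$. For $k=1$ there are no restarts, and the argument below needs no induction hypothesis.

Step 1 uses at most $C\epsilon^{-\theta_k}$ sweeps. The recursive calls have fewer stages and tolerances at least $\epsilon$, and they share their sweeps. Since $\theta_k$ is nondecreasing in $k$, the sweep bound follows.

Let $x$ be the policy after Step 1 and $x'$ the final policy. All ancestors of a kept node $u$ are kept, and
$$\sum_{w\succeq u,\ w\text{ restarted}}\pi_{w|u}\le T\varphi_u.\tag{10}$$
Before the restarts, $e_u<1$, so $R_u\le e_u$ by Lemma 1. Each gradient in (2) has norm at most $\Lambda$, both before and after the restarts. Hence $G_u$ changes by at most $2T\Lambda\varphi_u$. The other term of $R_u$ is unchanged. After Step 4 we thus have $R_u\le e_u$ at kept nodes. At restarted nodes this holds by induction.

To prove (7), write $h=h^\circ+h'$, with $h^\circ$ supported on kept nodes and $h'$ on restarted nodes. Each $P_w$ is $\Lambda$-Lipschitz. Comparing the terms node by node gives
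$$\begin{aligned}P(x'+h)-P(x')\ge{}&[P(x+h^\circ)-P(x)]+[P(x'+h')-P(x')]\\&-2\Lambda\sum_{w\text{ restarted}}\pi_w\|h^\circ_{[w]}\|.\end{aligned}$$
Lemma 1 bounds the first bracket. The second splits over the subproblems at $\mathcal D$ and is bounded by induction. By (10) and Young's inequality, the subtracted term is at most
$$\sum_{u\text{ kept}}\pi_u(2T\Lambda\varphi_u)\|h_u\|\le\sum_{u\text{ kept},\ h_u\ne0}\pi_u\big[(2T\Lambda\varphi_u)^s+\|h_u\|^{p+1}\big].$$
Since $a^s+b^s\le(a+b)^s$ for $a,b\ge0$, the update in Step 4 yields (7).

It remains to bound $\|e\|_r$. Let $r<\infty$. Summing over the kept nodes of stage $t$, before Step 4, we obtain from (9) and Lemma 2
$$\sum\pi_ue_u^r\le\epsilon_t^{r-s}\epsilon^{\theta_k}\le\epsilon^r,\qquad\sum\pi_u\varphi_u^r\le\epsilon_t^{r-1}S_{t+1}\le\epsilon^r.\tag{11}$$
For the restarts at stage $t$,
$$\sum_{v\in\mathcal D,\ t(v)=t}\pi_v\epsilon_t^r\le S_t\epsilon_t^r\le\epsilon^r.\tag{12}$$
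By induction, the estimates on each such subtree have conditional $L^r$ norm at most $C\epsilon_t$. The triangle inequality, (11) and (12) give $\|e\|_r\le C\epsilon$. If $r=\infty$, then all $\epsilon_t$ equal $\epsilon$, and the bound follows directly from the marking rule and induction. □

These lemmas give the upper bound.

**Theorem 1.** *Let Assumptions A–C hold, $r\in[s,\infty]$ and $\epsilon\in(0,1]$. Suppose every scenario has probability at least $1/N$. A deterministic method using derivatives up to order $p$ finds $(x,\lambda)$ with $\|R\|_r\le\epsilon$ in at most*
$$C\,\mathcal B(\epsilon,N)\le C\epsilon^{-\theta_T}$$
*sweeps. The policy also satisfies (7) for some $e\ge0$ with $\|e\|_r\le\epsilon$.*

*Proof.* If $N\ge\epsilon^{-\gamma_T}$, apply Lemma 3 with tolerance $\epsilon/C$. Otherwise run Algorithm 1 with $\delta=\frac12\epsilon^sN^{s/r-1}$. Then
$$e_v\le(N\delta)^{1/s}<\epsilon N^{1/r}\le1,$$
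because $\gamma_T/r\le1$. Lemma 1 gives $R_v\le e_v$ everywhere, which settles $r=\infty$. For finite $r$,
$$\sum_v\pi_ve_v^r\le(\epsilon N^{1/r})^{r-s}\delta\le\epsilon^r.\qquad\square$$

**Remark 3.2.** Global minimization of the model was used only for (7). For the KKT residual it suffices to find a stationary point of $m$ with $m(d)\le m(0)$.

For $p=2$ and no constraints, the nonconvex model can be avoided altogether. The step below satisfies the trust region equations of Moré and Sorensen [13] with one multiplier per node. Separate trust regions for the terms of an objective go back to Conn et al. [6]. Randomized rounding of semidefinite relaxations is also classical; see [14].

**Theorem 2.** *In Theorem 1, let $p=2$ and suppose there are no constraints. Within $C\mathcal B(\epsilon,N)$ sweeps one can find $x$ and numbers $\sigma_v\ge0$ such that*
$$\nabla^2F(x)+\operatorname{diag}(\pi_v\sigma_vI)\succeq0,\qquad\big\|(\|G_v\|+\sigma_v^2)_v\big\|_r\le\epsilon.\tag{13}$$
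*Each step requires the exact solution of one convex problem over the semidefinite cone and, in expectation, at most 48 Gaussian samples.*

*Proof.* We first replace the step of Algorithm 1. Put $g=\nabla F(x)$, $H=\nabla^2F(x)$ and $\Gamma=LT^{3/2}$. The convex problem
$$\min_{\bar d,\ X\succeq\bar d\bar d^\top}\ g^\top\bar d+\tfrac12\langle H,X\rangle+\tfrac23\Gamma\sum_v\pi_v(\operatorname{tr}X_{vv})^{3/2}$$
is coercive. At a solution, set
$$a_v=(\operatorname{tr}X_{vv})^{1/2},\qquad Z=X-\bar d\bar d^\top,\qquad\Sigma=\operatorname{diag}(2\Gamma\pi_va_vI).$$
Optimality with respect to $\bar d$ and $Z\succeq0$ gives
$$(H+\Sigma)\bar d=-g,\qquad H+\Sigma\succeq0,\qquad(H+\Sigma)Z=0.$$
Draw $d$ from the Gaussian distribution with mean $\bar d$ and covariance $Z$. Then $(H+\Sigma)d=-g$, $\mathbb E\|d_v\|^2=a_v^2$ and $\mathbb E\|d_v\|^4\le3a_v^4$. Define
$$A_0=\sum_v\pi_va_v^3,\qquad A_2=\sum_v\pi_va_v\|d_v\|^2,\qquad A_3=\sum_v\pi_v\|d_v\|^3,$$
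and redraw until $4A_2\ge A_0+A_3$. This uses no sweep. If $A_0=0$, then $d=0$ passes the test. Otherwise, we use $\mathbb EA_2=A_0$, $\mathbb EA_3\le\sqrt3A_0$ and $\mathbb EA_2^2\le3A_0^2$. By the Cauchy–Schwarz inequality,
$$A_0\le\mathbb E(4A_2-A_0-A_3)\le4\sqrt3\,A_0\,\mathbb P(\text{pass})^{1/2}.$$
Thus each draw passes with probability at least $1/48$.

We have $g^\top d+\frac12d^\top Hd\le-\frac12d^\top\Sigma d=-\Gamma A_2$. For an accepted draw, Taylor's theorem and (4) give
$$F(x+d)-F(x)\le-\Gamma A_2+\tfrac16\Gamma A_3\le-\tfrac1{12}\Gamma(A_0+A_3).$$
The Hessian of $f_w$ changes by at most $L\|d_{[w]}\|$. Hence the matrix inequality in (13) holds at $x+d$ with
$$\sigma_v=2\Gamma a_v+L\sum_{w\succeq v}\pi_{w|v}\|d_{[w]}\|.$$
At the same point, $\|G_v\|\le2\Gamma a_v\|d_v\|+\frac L2\sum_{w\succeq v}\pi_{w|v}\|d_{[w]}\|^2$.

Now use $e_v=\|G_v\|+\sigma_v^2$ in Algorithm 1. Hölder's inequality gives $e_v^{3/2}\le C(a_v^3+M_v)$, so $\sum_v\pi_ve_v^{3/2}\le C(A_0+A_3)$. The modified algorithm therefore stops within $C/\delta$ sweeps. Lemma 2 applies without change.

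We must still carry the matrix inequality through the restarts. Use the notation $x,x',h^\circ,h'$ of Lemma 3. Let $\sigma$ denote the values from Step 1 at kept nodes and the values from the recursive calls at restarted nodes. Apply the old matrix inequality to $h^\circ$ and those of the subproblems to $h'$. This gives
$$h^\top\nabla^2F(x')h\ge-\sum_u\pi_u\sigma_u\|h_u\|^2-2L\sum_{w\text{ restarted}}\pi_w\big(\|h^\circ_{[w]}\|^2+\|h^\circ_{[w]}\|\|h'_{[w]}\|\big).$$
For $w\succeq v\in\mathcal D$, use
$$2\|h^\circ_{[w]}\|\|h'_{[w]}\|\le\epsilon_{t(v)}^{-1/2}\|h^\circ_{[w]}\|^2+\epsilon_{t(v)}^{1/2}\|h'_{[w]}\|^2.$$
If $u$ is a kept ancestor of $v$, then $\varphi_u<\epsilon_{t(u)}\le\epsilon_{t(v)}\le1$. By (4) and (10), the matrix inequality holds at $x'$ after we increase $\sigma_u$ by $3TL\varphi_u^{1/2}$ at kept nodes, and by $TL\epsilon_{t(v)}^{1/2}$ at nodes $u\succeq v\in\mathcal D$. This update replaces Step 4 of Algorithm 2.

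The new value of $\|G_u\|+\sigma_u^2$ is at most $C(e_u+\varphi_u)$ at kept nodes and $C(e_u+\epsilon_{t(v)})$ at restarted nodes. Estimates (11) and (12) complete the induction as in Lemma 3. The proof of Theorem 1 then gives the result. □

## 4. A matching lower bound

In this section, constants depend only on $p$. Fix positive integers $n_1,\dots,n_T$. An integer $A\ge2$ and a number $\eta\in(0,1]$ will be chosen in Lemma 5.

Every node of stage $t<T$ has $An_t$ equally likely children. Costs vanish except on one distinguished path. On this path we write $x_t,f_t,\pi_t,G_t$ for the quantities at stage $t$, so that $\pi_{t+1}=\pi_t/(An_t)$. There are no constraints.

The decisions on the path consist of blocks, each with a hidden target. A target at stage $t<T$ becomes visible only after $n_{t+1}$ targets have been found at stage $t+1$. Moving to it switches off that group of later targets and switches on the next. The cost reduction available at a node stays bounded, while the amounts of work multiply.

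A *word* is a sequence $\alpha=(i_1,\dots,i_t)$ with $1\le i_\tau\le n_\tau$ for $\tau<T$ and, if $t=T$, $1\le i_T\le2n_T$. Its children are written $\alpha i$, and $\emptyset$ is the empty word. The decision $x_t$ has one block $x_\alpha\in\mathbb R^m$ for each word of length $t$. Each nonempty word has a target $u_\alpha$, equal to $10$ times a coordinate vector. Put
$$\ell_t=1\ \ (t<T),\qquad\ell_T=n_T^{-1/(p+1)},\qquad D_\alpha=\|x_\alpha/\ell_{|\alpha|}-u_\alpha\|.$$

Fix a $C^\infty$ function $\psi$ with $\psi=1$ on $(-\infty,0]$, $\psi=0$ on $[1,\infty)$ and $\psi'<0$ on $(0,1)$. Write $\psi_{a,b}(D)=\psi((D-a)/(b-a))$, and define
$$E_\alpha=\psi_{1,2}(D_\alpha),\quad H_\alpha=\psi_{2,3}(D_\alpha),\quad U_\alpha=\psi_{1/2,4}(D_\alpha),\quad V_\alpha=\psi_{1/2,12}(D_\alpha).$$
Of these, only $V_\alpha$ can reveal the target from a distance greater than $4$.

For $\alpha=(i_1,\dots,i_t)$ with $0\le t<T$, define the switch
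$$W_\alpha=\psi(J_\alpha),\qquad J_\alpha=\sum_{\tau=1}^t\Big[H_{(i_1,\dots,i_\tau)}+\sum_{j<i_\tau}\big(1-E_{(i_1,\dots,i_{\tau-1},j)}\big)\Big].$$
For $|\alpha|=t-1$, with the conventions $V_\emptyset=0$ and $E_{\alpha0}=1$, put
$$B_\alpha=\begin{cases}\displaystyle\frac1{n_t}\sum_{i=1}^{n_t}U_{\alpha i}+V_\alpha E_{\alpha n_t},&t<T,\\[2ex]\displaystyle\frac1{n_T}\sum_{i=1}^{2n_T}E_{\alpha(i-1)}V_{\alpha i}+\frac{V_\alpha}{n_T}\sum_{i=n_T+1}^{2n_T}E_{\alpha i},&t=T.\end{cases}$$
Finally, let $\Phi_t=\sum_{|\alpha|=t-1}W_\alpha B_\alpha$. This function depends only on $x_1,\dots,x_t$.

We first verify that its smoothness does not deteriorate with the size of the construction.

**Lemma 4.** *At every point, at most one word $\alpha$ of a given length has $J_\alpha<1$. Moreover, $0\le\Phi_t\le3$, and the derivatives of $\Phi_t$ of orders $1,\dots,p+1$ are bounded by a constant $C_1$.*

*Proof.* Let two words $\alpha,\alpha'$ of the same length first differ at position $\tau$, with $i_\tau<i'_\tau$. Put $\omega=(i_1,\dots,i_\tau)$. If $D_\omega\le2$, then $J_\alpha\ge H_\omega=1$. If $D_\omega\ge2$, then $J_{\alpha'}\ge1-E_\omega=1$. This proves the first assertion.

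Where $J_\alpha\ge1$, the function $W_\alpha$ vanishes with all its derivatives. Since $0\le B_\alpha\le3$, it remains to bound the derivatives of a single $W_\alpha$ and $B_\alpha$.

Each of $E,H,U,V$ is a smooth function of $D^2$ that is constant for $D\ge12$. Its derivatives in the scaled block $x_\alpha/\ell_{|\alpha|}$ are therefore bounded independently of $m$. The terms of $J_\alpha$ involve distinct blocks, and $\sum_i\|h_i\|^j\le\|h\|^j$ for $j\ge2$. Thus the derivatives of $J_\alpha$ of orders $2,\dots,p+1$ are bounded. Since $J_\alpha$ is nonnegative and has bounded Hessian, $\|\nabla J_\alpha\|^2\le CJ_\alpha$. Its gradient is hence bounded where $J_\alpha\le1$, and the chain rule bounds the derivatives of $W_\alpha$.

In each average occurring in $B_\alpha$, a term involves at most two blocks and a block occurs in at most two terms. The gradient of the average is at most $Cn_t^{-1/2}\ell_t^{-1}\le C$ in norm. Its derivative of order $2\le j\le p+1$ is at most $Cn_t^{-1}\ell_t^{-j}\le C$. The product rule finishes the proof. □

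Put $C_2=4C_1+2$ and $\nu_t=\eta/(n_t\ell_t^2)\le1$. The costs on the path are
$$f_t=3-\Phi_t+Q_t(x_t),\qquad Q_t(y)=\frac{C_2^2}{\nu_t}\Big(\sqrt{1+\nu_t^2\|y\|^2/C_2^2}-1\Big).\tag{14}$$
They are nonnegative, and $f_t\le3$ whenever $x_t=0$. Their derivatives of orders $1,\dots,p+1$ are bounded by a constant $C_3\ge3$. After division by $C_3$, they satisfy Assumptions A and B with $L=\Delta=1$ and default decision $0$.

The next lemma shows that a policy cannot be nearly stationary before it reaches the target of the one-letter word $(n_1)$.

**Lemma 5.** *The constants $A$ and $\eta$ can be chosen so that, for the costs (14), every policy with $D_{(n_1)}>1$ satisfies*
$$\|G_t\|\ge\frac{\eta}{2n_t\ell_t}\quad\text{for some }t.$$

*Proof.* Choose $c_1\in(0,1]$ such that $-\psi_{1/2,4}'\ge c_1$ on $[1,3]$ and $-\psi_{1/2,12}'\ge c_1$ on $[1,11]$. Take an integer $A\ge\max\{2,12\|\psi'\|_\infty^2/c_1\}$, and let $\eta=c_1/(11A)$.

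Call a word *settled* if its distance $D$ is at most $1$. We claim that there is a word $\alpha$ with $J_\alpha=0$ whose first unsettled child $\omega$ satisfies one of the following:

(a) $|\omega|=T$;

(b) $|\omega|<T$ and $D_\omega<3$;

(c) $|\omega|<T$, $D_\omega\ge3$, and all children of $\omega$ are settled.

Start with $\alpha=\emptyset$, which has an unsettled child by hypothesis. If $|\omega|<T$ and $D_\omega\ge3$, then $J_\omega=0$, because the earlier siblings of $\omega$ are settled. So if none of the three cases holds, we can continue with $\omega$ in place of $\alpha$. This proves the claim.

Let $t=|\omega|$ and $D=D_\omega>1$. We may assume $\|G_t\|\le1$, since $n_t\ell_t\ge1$. Now
$$G_t=\nabla Q_t-\sum_{\tau\ge t}\frac{\pi_\tau}{\pi_t}\nabla_{x_t}\Phi_\tau,$$
so $\|\nabla Q_t\|\le1+2C_1=C_2/2$. Direct calculation gives $\nabla Q_t=\zeta\nu_tx_t$ with $\zeta=(1-\|\nabla Q_t\|^2/C_2^2)^{1/2}$. Thus $\zeta\in[1/2,1]$.

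Take the component of $G_t$ in the block $x_\omega$ along the unit vector $(x_\omega/\ell_t-u_\omega)/D$. Since $\|u_\omega\|=10$,
$$n_t\ell_t\|G_t\|\ge\zeta\eta(D-10)+\Pi,\qquad\Pi=-n_t\sum_{\tau\ge t}\frac{\pi_\tau}{\pi_t}\frac{\partial\Phi_\tau}{\partial D_\omega}.\tag{15}$$

Every $\Phi_\tau$ is nondecreasing in $E_\omega,U_\omega,V_\omega$, and these are nonincreasing in $D$. All their contributions to $\Pi$ are therefore nonnegative. The remaining contribution comes from $H_\omega$. It can be nonzero only if $2<D<3$ and $\tau>t$. By Lemma 4 and $\sum_{\tau>t}\pi_\tau/\pi_t\le2/(An_t)$, its absolute value is at most $6\|\psi'\|_\infty^2/A\le c_1/2$.

Suppose $D\le11$. In case (a), the term containing $V_\omega$ in $B_\alpha$ gives $\Pi\ge c_1$. In case (b), the term $U_\omega/n_t$ gives $\Pi\ge c_1/2$. In case (c), $W_\omega=1$ and the coefficient of $V_\omega$ in $B_\omega$ is $1$, so $\Phi_{t+1}$ gives $\Pi\ge c_1/A$. In all three cases, the right side of (15) is at least $c_1/A-10\eta=\eta$.

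If $D>11$, then $\Pi\ge0$, and the right side of (15) is at least $\eta/2$. □

We next bound the speed at which targets can be discovered.

**Lemma 6.** *Let $K=n_1\cdots n_T$ and $m=20TK^2$. Choose the targets independently and uniformly. Any randomized method making fewer than $K$ sweeps returns a policy with $D_{(n_1)}>4$ with probability at least $9/10$. This holds even if a sweep supplies derivatives of all orders.*

*Proof.* Give the words of length $T$ with last letter at most $n_T$ the ranks $1,\dots,K$ in lexicographic order. A word $\alpha i$ of length $T$ with $i>n_T$ receives the rank of $\alpha n_T$. A nonempty word $\alpha$ of length $t<T$ receives the rank of $\alpha n_{t+1}\cdots n_T$. In particular, $(n_1)$ has rank $K$.

For $1\le j\le K$, obtain $f_t^{(j)}$ from (14) by replacing $E_\omega,H_\omega,U_\omega$ with zero for all words $\omega$ of rank at least $j$. We claim that $f_t^{(j)}$ depends only on targets of rank at most $j$. A target of rank greater than $j$ could enter only through $V_\omega$, and there are three cases.

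- If $|\omega|<T$, then $V_\omega$ is multiplied by factors $E$ of the same rank. These have been replaced with zero.
- If $\omega=\alpha i$ has length $T$ and $i\ge2$, then $V_\omega$ is multiplied by $E_{\alpha(i-1)}$, whose rank is at least $j$.
- If $\omega=\alpha1$ has length $T$, then $\alpha$ has a letter greater than $1$. Let $i_\tau$ be the last such letter. The word $(i_1,\dots,i_{\tau-1},i_\tau-1)$ has rank one less than $\omega$. Its factor $E$ has been replaced with zero, so $W_\alpha=0$.

This proves the claim.

Say that a policy *finds* $\omega$ if $D_\omega\le4$. If it finds no word of rank at least $j$, then $f_t=f_t^{(j)}$ in a neighbourhood of that policy, for all $t$.

Fix the random seed of the method. By adding sweeps, assume it makes exactly $K-1$ of them, and regard its output as query number $K$. Consider the auxiliary run in which query $j$ is answered using the functions $f_t^{(j)}$. In this run, query $j$ is independent of all targets of rank at least $j$. The balls of radius $4$ around the $m$ possible targets are disjoint. Thus this query finds any specified word of such a rank with probability at most $1/m$.

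There are at most $2TK$ nonempty words. With probability at least $1-2TK^2/m=9/10$, no query $j\le K$ finds a word of rank at least $j$. On this event the true run and the auxiliary run agree, by induction on $j$, and the output does not find $(n_1)$. □

It remains to choose the branching numbers.

**Theorem 3.** *For each $p\ge1$ there is $c\in(0,1)$ with the following property. Let $T\ge1$, $r\in[s,\infty]$, $N\ge1$ and $0<\epsilon\le c$. There is a finite family of unconstrained problems on one $T$-stage tree with at most $N$ equally likely scenarios. They satisfy Assumptions A and B with $L=\Delta=1$ and default decision $0$. Every randomized method making fewer than*
$$c^T\,\mathcal B(\epsilon,N)$$
*sweeps returns, on some member of the family, a policy with $\|R\|_r>\epsilon$ with probability at least $9/10$. The method may use derivatives of all orders.*

*Proof.* Put $a=\eta/(2C_3)$, $c=(a/(2A))^2$ and $X=a/(2\epsilon)\ge1$. Choose $Y\in[1,X]$ with
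$$Y^{\gamma_T}=N':=\min\{N,X^{\gamma_T}\}.$$
The numbers $y_t=Y^{\beta^{t-1}}$ are nonincreasing. Let $k$ be the first index such that $k=T$ or $y_k<A$. For $t<k$ put $n_t=\lfloor y_t/A\rfloor$, and for $t\le k$ put $N_t=\prod_{\tau<t}An_\tau$. Then
$$N_t\le Y^{\gamma_t},\qquad N_t^{1/r}\le Y^{1-\beta^{t-1}}\le X.$$
Hence $n_k=\lfloor(XN_k^{-1/r})^s\rfloor$ is at least $1$.

Use the construction with $k$ stages, and divide its costs by $C_3$. Extend the tree to $T$ stages without branching or further costs. It has $N_k\le N$ equally likely scenarios, and $\pi_t=1/N_t$ for $t\le k$. Since $n_k\ell_k=n_k^{1/s}$, our choices give
$$n_t\ell_tN_t^{1/r}\le X\qquad(t\le k).$$
By Lemmas 5 and 6, a method making fewer than $K=n_1\cdots n_k$ sweeps returns, with probability at least $9/10$, a policy satisfying
$$\|R\|_r\ge\max_{t\le k}\pi_t^{1/r}\|G_t\|\ge a/X=2\epsilon.\tag{16}$$
By averaging, the same holds for some fixed choice of targets.

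Finally, $An_t\ge y_t/2\ge y_t/A$ for $t<k$, and $y_t<A$ for $k\le t<T$. Hence $N_k\ge N'/A^{T-1}$, and
$$K=\frac{N_kn_k}{A^{k-1}}\ge\tfrac12A^{-2(T-1)}X^s(N')^{1-s/r}.$$
Since $s\le2$ and $\gamma_T\le T-1$, this is at least
$$\tfrac12A^{-2(T-1)}(a/2)^{T+1}\mathcal B(\epsilon,N)\ge c^T\mathcal B(\epsilon,N).\qquad\square$$

Theorems 1 and 3 together establish the order (3). We record three consequences.

**Corollary 1.** *Fix $T,p,L,\Delta,\kappa$, and consider all problems satisfying Assumptions A–C, on all trees and in all dimensions. As $\epsilon\to0$, the optimal worst-case number of sweeps is:*

(a) *$\Theta(\epsilon^{-2+(1-1/p)2^{1-T}})$ to achieve $\|R\|_2\le\epsilon$;*

(b) *$\Theta(\epsilon^{-T-1/p})$ to achieve $R_v\le\epsilon$ at every node;*

(c) *$\Theta(\epsilon^{-s}\min\{1/\xi,\epsilon^{1-T}\})$, uniformly in $\xi\in(0,1/2]$, to achieve $R_v\le\epsilon$ at all nodes along a set of scenarios of probability at least $1-\xi$.*

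*These orders hold both for deterministic methods and for randomized methods with success probability at least $1/2$.*

*Proof.* Parts (a) and (b) follow by computing $\theta_T$.

For the upper bound in (c), use either (b) or Algorithm 1 with $\delta=\xi\epsilon^s$. In the second case, Markov's inequality shows that a scenario meets a node with $e_v\ge\epsilon$ with probability at most $\xi$. At all other nodes, Lemma 1 gives $R_v\le\epsilon$.

For the lower bound, apply Theorem 3 with $r=\infty$ and $N=1/(2\xi)$. Every scenario then has probability greater than $\xi$, so none can be omitted. □

**Remark 4.1.** The constant $c$ does not depend on $T$. For $r=\infty$ the lower bound is therefore exponential in $T$ at any fixed accuracy $\epsilon<c$. For $r=2$ and $T=\lceil\log_2\log_2(1/\epsilon)\rceil$, it is $\epsilon^{-2}$ up to a power of $\log(1/\epsilon)$, for every fixed $p$.

If unequal probabilities are allowed, the costless branches leaving each node of the distinguished path can be merged. The hard instances then have at most $T$ scenarios. It is thus the smallest scenario probability that governs the complexity.

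**Remark 4.2.** For fixed $T$, the order of the lower bound is unchanged if only consecutive stages may be coupled, provided linear state equations are allowed. On the distinguished path, take the decision $(y_t,x_t)$, the normalized cost $f_t(y_t,x_t)$, and the constraint
$$\tfrac12\big(y_t-(y_{t-1},x_{t-1})\big)=0,$$
where $y_1$ is empty. Assumptions A–C hold with $L=\Delta=1$ and $\kappa=1/2$.

Let $\tilde R_t$ be the residuals of this problem. The copy $y_\tau$ differs from $(x_1,\dots,x_{\tau-1})$ by at most $2\sum_{j\le\tau}\tilde R_j$. Adding the probability-weighted stationarity residuals for $x_t$ and all its copies cancels the multipliers. Hence
$$\pi_t\|G_t(x)\|\le\sum_{\tau\ge t}\pi_\tau\Big(\tilde R_\tau+2\sum_{j\le\tau}\tilde R_j\Big).$$
If $\|\tilde R\|_r\le\epsilon$, then $\tilde R_j\le\epsilon\pi_j^{-1/r}$, and so $\pi_t^{1/r}\|G_t(x)\|\le3T^2\epsilon$ for all $t$. This contradicts (16) for the instance built with tolerance $3T^2\epsilon$.

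## 5. Concluding remarks

Under Assumptions A–C, the number of evaluations of a nonconvex deterministic equivalent can be bounded independently of the number of scenarios, and (3) is the best possible order for each fixed horizon. The lower bound applies to every method based on local evaluations. No barrier update, trust region rule or nonmonotone acceptance test, including those considered in [9], can improve its order.

The results concern sweeps and not arithmetic cost. In the constrained case the model problems are nonconvex; Theorem 2 replaces them by convex problems only for $p=2$ without constraints. The constant in the upper bound grows rapidly with $T$. For fixed $T$, the hard instances have dimension polynomial in $1/\epsilon$, so smaller exponents may be possible in fixed dimension. It remains open whether the same order can be attained for constrained problems with strictly interior iterates and only convex subproblems.
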